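\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\pdo}{\ensuremath{\mathrm{PDL}_0^{\cap,?}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\lp}{^{\circlearrowleft}}
\newcommand{\ax}[1]{\textup{(\texttt{#1})}}
\newcommand{\up}{{\uparrow}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\title{A Short Completeness Proof for\\ Iteration-Free PDL with Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the calculus of Bruse, Kernberger and Lange for
iteration-free Propositional Dynamic Logic with Intersection and Tests is sound and
strongly complete over every vocabulary. The calculus is taken with its tacit
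conventions spelt out and with two corrections: the cycle axiom, which is unsound as
printed, is restricted to sound instances, and a unit law used in the original proof
is listed as an axiom. We label pairs of worlds with filters of programs and add one
world at a time. The proof needs no normal form, no large programs and no analysis of
paths in the model.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL) has one modality for each program, and programs
denote binary relations. The usual axioms reduce a modality for a union, a composition
or a test to simpler ones. Intersection admits no such reduction. Together with
composition and tests it can force paths to meet, to stay apart, or to close into
cycles. This makes completeness proofs difficult even for the iteration-free
logic \pdo.

Balbiani and Vakarelov \cite{BV} axiomatised \pdo\ with a special rule for
intersection, which Balbiani \cite{Bal} later eliminated. Bruse, Kernberger and Lange
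\cite{BKL} proposed a calculus that stays within the given vocabulary, whatever its
size. Their main theorem states that it is sound and strongly complete. All three
proofs use \emph{large programs}, in which sets of formulae take the place of tests.
The proof in \cite{BKL} normalises programs, unfolds large programs into graphs, with
separate treatments of forward and cyclic ones, and then analyses the paths through
these graphs to verify the box formulae.

Here we prove that theorem by maintaining one invariant. Each pair of worlds carries a
set of programs, and these sets are closed under composition along triangles. A new
world is added by an explicit formula for its labels. Only one kind of new triangle
needs more than associativity, and the cycle axiom of \cite{BKL} settles it. Box
formulae then hold by a direct induction.

The statement in \cite{BKL} needs some care. Its cycle axiom has unsound instances, so
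we keep only instances of the kind used there. Its proof also relies on a unit law and
on some conventions that are missing from the list of axioms. Sect.~\ref{sec:axioms}
makes these explicit and gives counterexamples that explain the two corrections. For
the resulting calculus, Theorem~\ref{thm:main} states that $\Phi\vdash\varphi$ iff
$\Phi\models\varphi$, with no restriction on $\Phi$ or on the vocabulary. The proof
uses only elementary modal reasoning and the axiom of choice. It also shows that seven
axioms of \cite{BKL} are redundant in this calculus.

\section{Iteration-Free PDL with Intersection and Tests}

A vocabulary consists of a set $\mathcal P$ of atomic propositions and a set
$\mathcal R$ of atomic programs, both of arbitrary cardinality. Formulae and programs
are given by
\[
\varphi ::= \top\mid p\mid\varphi\vee\varphi\mid\neg\varphi\mid\dia\alpha\varphi
\qquad\qquad
\alpha ::= a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\varphi?
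\]
with $p\in\mathcal P$ and $a\in\mathcal R$. The constant $\top$ allows $\mathcal P$ to
be empty. Besides the usual Boolean abbreviations and
$[\alpha]\varphi:=\neg\dia\alpha\neg\varphi$ we use
\[
1:=\top?,\qquad 0:=\bot?,\qquad \alpha\lp:=\alpha\cap1,\qquad
\overline\alpha:=([\alpha\lp]\bot)?.
\]

A Kripke structure interprets atomic propositions as sets of worlds and atomic programs
as binary relations $\step a$. The operators $;$, $\cup$ and $\cap$ denote composition,
union and intersection of relations. We have $u\step{\varphi?}v$ iff $u=v$ and
$u\models\varphi$, and $u\models\dia\alpha\varphi$ iff $u\step\alpha v$ for some
$v\models\varphi$. Thus $\alpha\lp$ tests for an $\alpha$-loop and $\overline\alpha$
tests for its absence. We write $\Phi\models\varphi$ if, in every structure, every
world that satisfies all of $\Phi$ satisfies $\varphi$.

\section{Canonical Models and Networks}

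A canonical model for \pdo\ may need several worlds with the same theory
\cite[Ex.~1]{BKL}, so it is natural to create worlds on demand. The difficulty is that
a new world creates more paths than were asked for.

\begin{example}
Suppose that we have $x\step c y\step d x$ and need a witness for $x\step{a;b}y$. A
new world $z$ with $x\step a z\step b y$ lies on a loop $b;(d;c)^n;d;a$ for every
$n\ge0$. The theory chosen for $z$ must allow all these loops.
\end{example}

We therefore record, for \emph{every} pair $(u,v)$, a set $N(u,v)$ that contains all
programs that will ever lead from $u$ to $v$. In the example, $N(y,x)$ accounts for
all the ways back from $y$ to $x$ at once.

\paragraph{Networks in the literature.}
Step-by-step constructions of such \emph{networks} are a standard tool in relation
algebra \cite{HH}. The closest to ours is that of Mikul\'as \cite{Mik}, which follows
work with Andr\'eka \cite{AM}. Filters as labels, distinguished witness edges, and
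products of filters as the labels at a new node all appear there. That construction is
for integral algebras. All nodes have the same loops, and cycles are handled by the law
$(\alpha;\beta)\lp=(\beta;\alpha)\lp$, which fails in Kripke structures. For arbitrary
relations, the equations of composition, intersection and identity have no finite
basis \cite{DP}.

In \pdo\ we can exploit negation. We make the labels of nodes and witness edges
\emph{prime} filters, so that a node either has a given loop or asserts its absence.
It then suffices to refute the absence. The lemma that supplies prime filters
(Lemma~\ref{lem:prime}) is familiar from relevant logic, see e.g.\ \cite{Urq}; we
include its proof.

\section{Axiomatising \pdo}

\subsection{Axioms and Rules}\label{sec:axioms}

\begin{figure}[t]
\small
\[
\begin{array}{ll@{\qquad}ll}
\ax{Dl}&\dia\alpha p\leftrightarrow\neg[\alpha]\neg p&
\ax{K}&[\alpha](p\to q)\to([\alpha]p\to[\alpha]q)\\
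\ax{?}&\dia{p?}q\leftrightarrow p\wedge q&
\ax{;}&[\alpha;\beta]p\leftrightarrow[\alpha][\beta]p\\
\ax{D}&\dia{\alpha\cup\beta}p\leftrightarrow\dia\alpha p\vee\dia\beta p\\[2mm]
\ax{Wk}&\alpha\cap\beta\Rightarrow\alpha&
\ax{D1}&\alpha\cap(\beta\cup\gamma)\Leftrightarrow
        (\alpha\cap\beta)\cup(\alpha\cap\gamma)\\
\ax{Cm}&\alpha\cap\beta\Leftrightarrow\beta\cap\alpha&
\ax{D3}&(\alpha\cup\beta);\gamma\Leftrightarrow(\alpha;\gamma)\cup(\beta;\gamma)\\
\ax{Ct}&\alpha\cap\alpha\Leftrightarrow\alpha&
\ax{D4}&\alpha;(\beta\cup\gamma)\Leftrightarrow(\alpha;\beta)\cup(\alpha;\gamma)\\
\ax{T}&\alpha\cap p?\Leftrightarrow(\dia{\alpha\lp}p)?&
\ax{T2}&(\alpha;p?)\cap\beta\Leftrightarrow(\alpha\cap\beta);p?\\
\ax{TP}&p?\Leftrightarrow q?\ \text{ if }\vdash p\leftrightarrow q&
\ax{T3}&(p?;\alpha)\cap\beta\Leftrightarrow p?;(\alpha\cap\beta)\\
\ax{U}&\alpha;\beta\Leftrightarrow\alpha;1;\beta\\[1mm]
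\ax{C}&\multicolumn{3}{l}{
 (\beta_1;\beta_2;\overline{\beta_3;\beta_1;\beta_2};\beta_3)\lp\Rightarrow
 (\beta_1;\beta_2;\beta_3;\overline{\beta_1;\beta_2;\beta_3})\lp}
\end{array}
\]
\hrule
\[
\begin{array}{ll@{\quad}ll}
\ax{T1}&\dia{\alpha\cap p?}q\leftrightarrow\dia{\alpha\lp}(p\wedge q)&
\ax{C1}&\dia{\alpha\lp}p\wedge\dia{\beta\lp}q\to\dia{(\alpha;\beta)\lp}(p\wedge q)\\
\ax{C2}&[\alpha\lp]p\wedge[\beta\lp]p\to[\alpha\lp;\beta\lp]p&
\ax{C3}&\dia{\alpha\lp}p\wedge[\alpha\lp]q\to p\wedge q\\
\ax{A}&\alpha\cap(\beta\cap\gamma)\Leftrightarrow(\alpha\cap\beta)\cap\gamma&
\ax{D2}&\alpha\cup(\beta\cap\gamma)\Leftrightarrow
        (\alpha\cup\beta)\cap(\alpha\cup\gamma)\\
\ax{V}&\multicolumn{3}{l}{\dia{\alpha;(p\vee q)?;\beta}r\leftrightarrow
        \dia{\alpha;p?;\beta}r\vee\dia{\alpha;q?;\beta}r}
\end{array}
\]
\caption{The axiom schemes, with $p,q,r$ ranging over all formulae. Those below the
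line are not needed for completeness.}
\label{fig:axioms}
\end{figure}

The calculus consists of the propositional tautologies, the axioms in
Fig.~\ref{fig:axioms}, modus ponens, generalisation (from $\varphi$ infer
$[\alpha]\varphi$), uniform substitution, and the following rule.
\begin{quote}
\ax{PSub}\quad From $\varphi$ and $\alpha\Rightarrow\beta$, infer the result of
replacing by $\dia\beta$ each occurrence of $\dia\alpha$ in $\varphi$ that lies under
an even number of negations.
\end{quote}
We write $\Phi\vdash\varphi$ if $\psi\to\varphi$ is derivable for a finite conjunction
$\psi$ of members of $\Phi$.

\paragraph{Conventions.}
We fix four points that \cite{BKL} leaves tacit. Different bracketings of a composition
are identified. Duality holds both ways, and Fig.~\ref{fig:axioms} shows the form that
is not true by the definition of $[\alpha]$. The scheme \ax{TP}, which relates
statements of different sorts, is read as a rule. Finally, program axioms apply to
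subprograms, as they do throughout the proof of \cite[Lemma~5]{BKL}. To be precise,
define \emph{contexts} by
\[
\C ::= \bullet\mid\C;\gamma\mid\gamma;\C\mid\C\cap\gamma\mid\gamma\cap\C ,
\]
and let $\C(\alpha)$ be the result of putting $\alpha$ in the hole $\bullet$. The
second premise of \ax{PSub} may be $\C(\alpha)\Rightarrow\C(\beta)$ for any instance
$\alpha\Rightarrow\beta$ of a program axiom or of \ax{TP}, where $\Leftrightarrow$
stands for both directions. In particular, this premise is purely syntactic.

\paragraph{Corrections.}
Apart from these conventions, the calculus differs from the printed one in \ax{C} and
\ax{U} only. The next two examples give the reasons. They are not used later.

\begin{example}
The printed scheme \ax{C} moves a test $([(\beta_3;\beta_1;\beta_2)\lp]p)?$ with an
arbitrary formula $p$, inside an arbitrary loop. One instance is
\[
\bigl(a;b;([(c;a;b)\lp]p)?;c\bigr)\lp\Rightarrow
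\bigl(a;b;c;([(a;b;c)\lp]p)?\bigr)\lp .
\]
On a cycle $u\step a v\step b w\step c u$ with $p$ true only at $w$, the left program
can be executed at $u$ and the right one cannot. So \ax{PSub} derives an invalid
formula. Our \ax{C} keeps the instances in which $p=\bot$ and the surrounding loop is
$\beta_1;\beta_2;\beta_3$, as in \cite[Ex.~3 and Lemma~4]{BKL}. Completeness with
these instances implies completeness with the full scheme.
\end{example}

\begin{example}
The proof of \cite[Lemma~5]{BKL} uses instances of \ax{U} and attributes them to
\ax{;} and \ax{?}. However, our calculus is incomplete without \ax{U}. Take
$u\step a v\step b w$, $u\step a v'\step b w'$ and $u\step c w'$, with any valuation
that agrees on $w$ and $w'$. Treat $v'$ as hidden: no formula is evaluated, no test
succeeds and no diamond ends there, but compositions may pass through it. By induction
on $\alpha$, we never have $v'\step\alpha v'$, while $u\step\alpha v'$ implies
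$u\step\alpha v$, and $v'\step\alpha w'$ implies $v\step\alpha w$. Since $w$ and $w'$
satisfy the same formulae, \ax{;} still holds. The rules and the remaining axioms other
than \ax{U} hold for the usual reasons. Yet the valid formula
$\dia{(a;b)\cap c}\top\to\dia{(a;1;b)\cap c}\top$ fails at $u$.
\end{example}

\begin{lemma}\label{lem:sound}
If $\Phi\vdash\varphi$ then $\Phi\models\varphi$.
\end{lemma}
\begin{proof}
Read $\Rightarrow$ as inclusion of relations, which contexts preserve. The left side
of \ax{C} is empty, because its test would be executed at a world on a
$\beta_3;\beta_1;\beta_2$-loop. The other axioms are immediate from the semantics.
Rule \ax{PSub} preserves validity because all operators except negation are monotone,
and the other rules are standard.
\end{proof}

\subsection{The Algebra of Programs}

By \ax{Dl}, \ax{K} and generalisation, every modality is normal. We use this freely,
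together with \ax{;}, \ax{?} and \ax{D}. Define
\[
\alpha\le\beta\quad\text{iff}\quad
\vdash\dia{\C(\alpha)}\top\to\dia{\C(\beta)}\top\ \text{ for all contexts }\C,
\]
and write $\alpha\approx\beta$ if $\alpha\le\beta\le\alpha$. Then $\le$ is a preorder
for which $;$ and $\cap$ are monotone. Every program axiom holds with $\le$ in place of
$\Rightarrow$: apply \ax{PSub} to the tautology
$\dia{\C(\alpha)}\top\to\dia{\C(\alpha)}\top$.

\begin{lemma}\label{lem:laws}
\begin{enumerate}
\item[(a)] Modulo $\approx$, the programs form a distributive lattice under $\cap$ and
$\cup$. Composition distributes over $\cup$ and has unit $1$.
\item[(b)] $\alpha\approx0$ iff $\vdash\neg\dia\alpha\top$. Moreover $0\le\alpha$ and
$0;\alpha\approx0\approx\alpha;0$ for all $\alpha$.
\item[(c)] $\varphi?;\psi?\approx\varphi?\cap\psi?\approx(\varphi\wedge\psi)?$ and
$\varphi?\cup\psi?\approx(\varphi\vee\psi)?$. In particular $\varphi?\le1$. Also
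$\alpha\lp\approx\chi?$ and $\overline\alpha\approx(\neg\chi)?$ for
$\chi=\dia{\alpha\lp}\top$.
\item[(d)] $(\alpha;\overline{\beta;\alpha};\beta)\lp\approx0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \ax{Wk}, \ax{Cm}, \ax{Ct} and monotonicity, $\cap$ is the meet. Induction on
$\C$ with \ax{D1}, \ax{D3} and \ax{D4} gives
$\C(\alpha\cup\beta)\approx\C(\alpha)\cup\C(\beta)$, so $\cup$ is the join by \ax{D}.
The distributive laws are axioms.

We show $\vdash\dia{\C(\alpha;1)}\top\leftrightarrow\dia{\C(\alpha)}\top$ for all
$\alpha$ by induction on the size of $\C$. For $\C=\bullet$ use \ax{;} and \ax{?}.
Otherwise consider the innermost operation of $\C$. If it is $\bullet;\gamma$, use
\ax{U}. In the other cases, associativity or \ax{T2} and \ax{Cm} move the final $1$
outside this operation, and the induction hypothesis applies. The proof of
$1;\alpha\approx\alpha$ is symmetric, with \ax{T3}.

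(b) If $\vdash\neg\dia\alpha\top$, then $\vdash\neg\dia{\C(\alpha)}\top$ by induction
on $\C$, using \ax{;} and \ax{Wk}. Hence $\alpha$ is below every program. This applies
in particular to $0$, to $0;\gamma$ and to $\gamma;0$. Conversely, $\alpha\le0$ gives
$\vdash\neg\dia\alpha\top$ by taking $\C=\bullet$.

(c) By \ax{T3}, $\varphi?\cap\beta\approx(\varphi?;1)\cap\beta\approx
\varphi?;\beta\lp$. Taking $\beta=1$ gives $\varphi?\le1$, and then taking
$\beta=\psi?$ gives $\varphi?\cap\psi?\approx\varphi?;\psi?$. By \ax{T} and \ax{TP},
every $\delta\le1$ satisfies $\delta\approx\delta\lp\approx(\dia\delta\top)?$. Apply
this to $\varphi?;\psi?$, to $\varphi?\cup\psi?$ and to $\alpha\lp$. The remaining
claims follow by \ax{TP}.

(d) By \ax{TP}, $\gamma\approx\gamma'$ implies
$\overline\gamma\approx\overline{\gamma'}$. So \ax{C} with $\beta_1=1$, followed by
\ax{T2} and (c), yields
\[
(\alpha;\overline{\beta;\alpha};\beta)\lp\le
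(\alpha;\beta;\overline{\alpha;\beta})\lp\approx
(\alpha;\beta)\lp;\overline{\alpha;\beta}\approx0.\qedhere
\]
\end{proof}

\section{A Canonical Model for \pdo}

\subsection{Filters of Programs}

\begin{definition}
A \emph{filter} is a possibly empty set of programs that is upward closed under $\le$
and closed under $\cap$. It is \emph{proper} if it omits $0$. It is \emph{prime} if it
is nonempty and proper, and contains $\alpha$ or $\beta$ whenever it contains
$\alpha\cup\beta$. A \emph{state} is a prime filter that contains $1$. We put
\[
\up\alpha:=\{\gamma\mid\alpha\le\gamma\},\qquad
FG:=\{\gamma\mid\alpha;\beta\le\gamma\text{ for some }\alpha\in F,\ \beta\in G\}.
\]
\end{definition}

The product $FG$ of two filters is a filter, since composition is monotone. The product
is associative and monotone, and it is empty if a factor is empty. If $1\in G$, then
$FG$ and $GF$ both include $F$. States will play the role of maximally consistent sets.

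\begin{lemma}\label{lem:state}
Let $E$ be a state and let $F,G$ be filters.
\begin{enumerate}
\item[(a)] $E$ contains exactly one of $\varphi?$ and $(\neg\varphi)?$, and exactly one
of $\alpha$ and $\overline\alpha$. It is a maximal proper filter.
\item[(b)] $EE=E$.
\item[(c)] If $FE$ and $EG$ are proper, then so is $FG$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:laws}(c), the tests $\varphi?$ and $(\neg\varphi)?$ have join $1$
and meet $0$, and so do $\alpha\lp$ and $\overline\alpha$. Moreover $\alpha\in E$ iff
$\alpha\lp\in E$. A filter that includes $E$ and some $\alpha\notin E$ thus contains
$\alpha\lp\cap\overline\alpha\approx0$.

(b) We have $1\in E$, and
$\alpha;\beta\ge\alpha\lp;\beta\lp\approx\alpha\lp\cap\beta\lp\in E$ for
$\alpha,\beta\in E$.

(c) Suppose $\alpha;\beta\approx0$ with $\alpha\in F$ and $\beta\in G$, and let
$\psi=\dia\beta\top$. By Lemma~\ref{lem:laws}(b), $\alpha;\psi?\approx0$ and
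$(\neg\psi)?;\beta\approx0$. One of the two tests is in $E$, so $0\in FE$ or $0\in EG$.
\end{proof}

\begin{lemma}\label{lem:prime}
Let $H$ be a prime filter or the set $H_0:=\{\alpha\mid\alpha\not\approx0\}$. Order
the $n$-tuples of nonempty filters with $F_1\cdots F_n\subseteq H$ by componentwise
inclusion. Each such tuple lies below a maximal one, and all components of a maximal
one are prime.
\end{lemma}
\begin{proof}
The condition is preserved by unions of chains, so Zorn's Lemma applies. Let $G$ be a
component of a maximal tuple. Let $L$ and $R$ be the products of the components to its
left and right, or $\up1$ if there are none. Since $0\notin LGR$, the filter $G$ is
proper. Suppose $\alpha_1\cup\alpha_2\in G$ but $\alpha_1,\alpha_2\notin G$. By
maximality, for each $i$ there are $\lambda\in L$, $\gamma\in G$ and $\rho\in R$ with
$\lambda;(\gamma\cap\alpha_i);\rho\notin H$. Taking meets, we can use the same
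$\lambda,\gamma,\rho$ for both $i$. For either kind of $H$, the union of these two
programs is also outside $H$. But it is equivalent to
$\lambda;(\gamma\cap(\alpha_1\cup\alpha_2));\rho\in LGR$, a contradiction.
\end{proof}

\subsection{Construction of the Model}

\begin{definition}
A \emph{network} $N$ consists of a set of nodes and a proper filter $N(u,v)$ for each
pair of nodes, such that every $N(u,u)$ is a state and
\begin{equation}\label{eq:tri}
N(u,v)\,N(v,w)\subseteq N(u,w)\qquad\text{for all nodes }u,v,w.
\end{equation}
A pair $(u,v)$ is an \emph{edge} if $u=v$, or if $N(u,v)$ is prime and omits $1$. An
\emph{extension} of $N$ is a network on a superset of its nodes that leaves all labels
of $N$ unchanged.
\end{definition}

Every label bounds from above the set of programs that will connect its two nodes. Only
on edges do we arrange for this bound to be attained.

\begin{lemma}[Extension Lemma]\label{lem:extend}
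Let $x,y$ be nodes of a network $N$, possibly equal. Let $E$ be a state and let $P,Q$
be proper filters with
\[
N(x,x)\,P\,E=P,\qquad E\,Q\,N(y,y)=Q,\qquad PQ\subseteq N(x,y).
\]
Then $N$ has an extension by one node $z$ with $N(x,z)=P$, $N(z,z)=E$ and $N(z,y)=Q$.
\end{lemma}
\begin{proof}
States contain $1$, so $N(x,x)P=P=PE$ and $EQ=Q=QN(y,y)$. For old nodes $u$ put
\[
N(u,z):=N(u,x)\,P,\qquad N(z,z):=E,\qquad N(z,u):=Q\,N(y,u).
\]
This gives the three required labels. The new labels are proper by
Lemma~\ref{lem:state}(c), applied with the states $N(x,x)$ and $N(y,y)$.

We check \eqref{eq:tri}, with $u,v,w$ denoting old nodes. The triples $(u,z,z)$,
$(z,z,w)$ and $(z,z,z)$ are covered by $PE=P$, $EQ=Q$ and $EE=E$. The triples $(u,v,z)$
and $(z,v,w)$ are covered by \eqref{eq:tri} for $(u,v,x)$ and $(y,v,w)$. For $(u,z,w)$
we have
\[
N(u,x)\,PQ\,N(y,w)\subseteq N(u,x)\,N(x,y)\,N(y,w)\subseteq N(u,w).
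\]
This leaves $(z,v,z)$, where the product is included in $Q\,N(y,x)\,P$. Let
$\beta\in Q\,N(y,x)$ and $\alpha\in P$, and suppose $\beta;\alpha\notin E$. Then
$\overline{\beta;\alpha}\in E$, so
\[
\alpha;\overline{\beta;\alpha};\beta\ \in\ PEQ\,N(y,x)\subseteq
N(x,y)\,N(y,x)\subseteq N(x,x).
\]
Hence the state $N(x,x)$ contains $(\alpha;\overline{\beta;\alpha};\beta)\lp$, which
contradicts Lemma~\ref{lem:laws}(d).
\end{proof}

A network makes two kinds of \emph{demands}.
\begin{enumerate}
\item[(i)] If $(\dia\alpha\varphi)?\in N(x,x)$, it demands a node $z$ such that $(x,z)$
is an edge, $\alpha\in N(x,z)$ and $\varphi?\in N(z,z)$.
\item[(ii)] If $(x,y)$ is an edge and $\alpha;\beta\in N(x,y)$, it demands a node $z$
such that $(x,z)$ and $(z,y)$ are edges, $\alpha\in N(x,z)$ and $\beta\in N(z,y)$.
\end{enumerate}

\begin{lemma}[Existence Lemma]\label{lem:exist}
Every network has an extension that meets all of its own demands.
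\end{lemma}
\begin{proof}
We first meet a single demand. Write $X=N(x,x)$.

(i) The product $X\,(\up\alpha)\,(\up\varphi?)$ is proper. Indeed, if
$\gamma;\alpha;\varphi?\approx0$ with $\gamma\in X$, then Lemma~\ref{lem:laws}(b) gives
$0\approx\gamma;(\dia\alpha\varphi)?\in XX=X$. Apply Lemma~\ref{lem:prime} with $H=H_0$
to these three factors. The state $X$ cannot grow, so we obtain a maximal triple
$(X,P,E)$ of prime filters with $\alpha\in P$ and $\varphi?\in E$. Thus $E$ is a state.
The triple $(X,XPE,E)$ lies above it and has the same product, so $XPE=P$. If
$1\in P$, then $P$ includes $X$ and $E$. In that case $X=P=E$, and $z=x$ meets the
demand. Otherwise use Lemma~\ref{lem:extend} with $y=x$ and $Q=\emptyset$.

(ii) Write $Y=N(y,y)$. Apply Lemma~\ref{lem:prime} with $H=N(x,y)$ to
$(\up\alpha,\up1,\up\beta)$. We obtain a maximal triple $(P,E,Q)$ of prime filters, in
which $E$ is a state and $PQ\subseteq PEQ\subseteq N(x,y)$. The triple $(XPE,E,EQY)$
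lies above it and has product $XPEQY\subseteq X\,N(x,y)\,Y\subseteq N(x,y)$. So $XPE=P$
and $EQY=Q$. If $1\in P$, then $X\subseteq P$, whence $\alpha\in P=X$, and also
$\beta\in PQ\subseteq N(x,y)$. In that case $z=x$ meets the demand. Symmetrically, if
$1\in Q$ then $z=y$ does. Otherwise use Lemma~\ref{lem:extend}.

The union of a chain of extensions is a network, and a demand that is met stays met in
all extensions. Given $N_i$, well-order its demands and meet them in turn, taking
unions at limit stages and at the end. Call the result $N_{i+1}$. Starting from the
given network $N_0$, the union of all $N_i$ for $i<\omega$ is as required, since each
of its demands is a demand of some $N_i$.
\end{proof}

\begin{definition}
Take the network with one node $u$ for each state $E$, labelled $N(u,u)=E$, and with
all other labels empty. It satisfies \eqref{eq:tri} by Lemma~\ref{lem:state}(b). Fix an
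extension $N$ of it as in Lemma~\ref{lem:exist}. The worlds of the \emph{canonical
model} are the nodes of $N$, with
\[
u\models p\ \text{ iff }\ p?\in N(u,u),\qquad\qquad
u\step a v\ \text{ iff }\ a\in N(u,v).
\]
\end{definition}

\subsection{Soundness and Completeness}

\begin{lemma}[Truth Lemma]\label{lem:truth}
The following hold in the canonical model.
\begin{enumerate}
\item[(a)] $u\models\varphi$ iff $\varphi?\in N(u,u)$.
\item[(b)] If $u\step\alpha v$ then $\alpha\in N(u,v)$. The converse holds if $(u,v)$
is an edge.
\end{enumerate}
\end{lemma}
\begin{proof}
We use simultaneous induction on formulae and programs. The cases of $\top$, $p$ and $a$
hold by definition.

(a) Negation is covered by Lemma~\ref{lem:state}(a), and disjunction by
Lemma~\ref{lem:laws}(c) and primeness. If $(\dia\alpha\varphi)?\in N(u,u)$, then demand
(i) and the induction hypothesis give $u\models\dia\alpha\varphi$. Conversely, let
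$u\step\alpha v$ and $v\models\varphi$. By the induction hypothesis, $\alpha\in N(u,v)$
and $\varphi?\in N(v,v)$. If $N(u,u)$ contained $(\neg\dia\alpha\varphi)?$, then by
\eqref{eq:tri} the proper filter $N(u,v)$ would contain
$(\neg\dia\alpha\varphi)?;\alpha;\varphi?$, which is equivalent to $0$ by
Lemma~\ref{lem:laws}(b). So $(\dia\alpha\varphi)?\in N(u,u)$.

(b) For intersections, both directions hold because labels are filters. For unions, use
upward closure, and primeness for the converse. For compositions, use \eqref{eq:tri},
and demand (ii) for the converse. For a test $\varphi?$, both directions follow from
(a) for $\varphi$. Here note that if the label of an edge $(u,v)$ contains $\varphi?$,
then it contains $1$, so $u=v$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\vdash$ be the calculus of \cite{BKL} with the conventions and corrections of
Sect.~\ref{sec:axioms}. For every vocabulary, every set $\Phi$ of formulae and every
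formula $\varphi$, we have $\Phi\vdash\varphi$ iff $\Phi\models\varphi$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sound} gives one direction. Suppose $\Phi\not\vdash\varphi$, and let
\[
F:=\{\alpha\mid\psi?\le\alpha\text{ for some $\psi$ with }
\Phi\cup\{\neg\varphi\}\vdash\psi\}.
\]
By Lemma~\ref{lem:laws}(b,c), this is a proper filter containing $1$. By
Lemma~\ref{lem:prime} with $n=1$ and $H=H_0$, it is included in a state, which is
$N(u,u)$ for some world $u$. By Lemma~\ref{lem:truth}, $u$ satisfies
$\Phi\cup\{\neg\varphi\}$. Hence $\Phi\not\models\varphi$.
\end{proof}

\section{Conclusion}

The proof shares with \cite{Bal,BKL} the plan of adding witnesses in stages and of
allowing several worlds with the same theory. The saving comes from fixing a label for
each pair of worlds as soon as both exist. Forward and cyclic programs are then handled
by the same extension step, so programs need not be normalised or classified. Lemma
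\ref{lem:prime} replaces the maximisation of large programs and large loops. Condition
\eqref{eq:tri} replaces the witness graphs, the arenas, the Gateway Lemma and the
lemmas on abstract edges in \cite{BKL}.

We have not used uniform substitution or the axioms \ax{T1}, \ax{C1}--\ax{C3}, \ax{V},
\ax{A} and \ax{D2}, so Theorem~\ref{thm:main} also holds without them. The argument
does not cover iteration: a prime filter containing $\alpha^*$ need not contain any
power of $\alpha$.

\begin{thebibliography}{9}

\bibitem{AM} H.~Andr\'eka \& Sz.~Mikul\'as (2011): \emph{Axiomatizability of positive
algebras of binary relations}. Algebra Universalis 66, pp.~7--34. For corrections
concerning the identity, see \cite[Sect.~4]{Mik}.

\bibitem{Bal} P.~Balbiani (2003): \emph{Eliminating unorthodox derivation rules in an
axiom system for iteration-free PDL with intersection}. Fundamenta Informaticae 56(3),
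pp.~211--242.

\bibitem{BV} P.~Balbiani \& D.~Vakarelov (2001): \emph{Iteration-free PDL with
intersection: a complete axiomatization}. Fundamenta Informaticae 45(3), pp.~173--194.

\bibitem{BKL} F.~Bruse, D.~Kernberger \& M.~Lange (2016): \emph{A canonical model
construction for iteration-free PDL with intersection}. In: Proc.\ GandALF 2016,
EPTCS 226. arXiv:1609.04093.

\bibitem{DP} A.~Doumane \& D.~Pous (2020): \emph{Non axiomatisability of positive
relation algebras with constants, via graph homomorphisms}. In: Proc.\ CONCUR 2020,
LIPIcs. doi:10.4230/LIPIcs.CONCUR.2020.29.

\bibitem{HH} R.~Hirsch \& I.~Hodkinson (2002): \emph{Relation Algebras by Games}.
North-Holland.

\bibitem{Mik} Sz.~Mikul\'as (2017): \emph{Ordered monoids: languages and relations}.
arXiv:1704.01391.

\bibitem{Urq} A.~Urquhart (1996): \emph{Duality for algebras of relevant logics}.
Studia Logica 56, pp.~263--276.

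\end{thebibliography}
\end{document}
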